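# FROM RANKING REVERSALS TO EXACT SELECTION REGRET IN OFF-POLICY RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stored responses make gradient-based prompt selection cheaper in reinforcement learning with verifiable rewards (RLVR), but they come from an outdated policy. A recent theorem shows that correcting only the prefix or only the suffix can miss the best $k$ of $n$ prompts with probability at least $1/2$. It leaves open how much is lost. We determine both the probability and the loss. The minimax error probability is exactly $1-1/\binom nk$. With policy KL at most $\zeta$ and directional Fisher information at most $\sigma^2$, the minimax score regret converges, as the cache grows, to exactly $(1-k/n)\sigma\delta(\zeta)$, where $\delta(\zeta)\sim\sqrt{2\zeta}$ is explicit. This value is the same for every correction pattern that omits a ratio, and a rule using no ratios attains it. We also give finite-sample minimax rates with and without full correction. Finally, we separate the two one-sided scores. Prefix correction has bias at most $\sigma\sqrt{2\zeta}$ at every response length, with a sharp constant. Suffix correction can incur the largest possible regret at arbitrarily small KL.

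## 1 INTRODUCTION

Gradient alignment ranks RLVR prompts by comparing their policy gradients with a validation direction (Yang et al., 2026). Scoring cached responses saves generation (Zhu et al., 2026), but exact reweighting multiplies importance ratios over the entire response. A natural compromise keeps only some of them.

Theorem 1 of Anonymous (2026) shows that this compromise can fail. For prefix-only or suffix-only correction, it constructs two indistinguishable pools with different top-$k$ sets and arbitrarily small KL. Every rule therefore errs with probability at least $1/2$ on one pool. Its authors point out that this bounds neither score loss nor reward loss, because the margins in their construction shrink with KL.

**From identification to regret.** We replace $1/2$ by the exact minimax probability and compute the limiting minimax score regret, including its constant (Theorem 1). Both results hold for any fixed pattern of retained ratios short of full correction. We also show that a ranking error can cost the entire validation reward (Proposition 1).

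**Prefix and suffix correction differ.** The earlier theorem treats the two corrections symmetrically. Their scores behave differently on long responses: only the prefix-corrected score has bias controlled by KL independently of length (Theorem 2). The proof uses a sequential strengthening of Pinsker's inequality (Proposition 2).

Our contributions are: (i) the exact identification risk and limiting regret under partial correction; (ii) finite-sample minimax rates for partial and full correction; and (iii) sharp bias bounds for prefix, suffix and token-level scores.

**Related approaches.** Our indistinguishable pools extend the two-token examples of Anonymous (2026), the closest earlier work. Cao et al. (2026) study when trajectory-level weights are necessary for consistent updates. Lei et al. (2026) and Zhang et al. (2026) advocate prefix ratios. The unbiasedness result of Zhang et al. uses current-policy advantages, whereas Theorem 2 bounds the error when stored rewards replace them. Döring et al. (2026) bound token-level gradient bias with horizon-dependent constants. Li et al. (2025) and Yoon et al. (2026) bound errors in surrogate objectives. To our knowledge, these works give neither minimax selection regret nor a length-free bound on prefix gradient bias.

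Several of our tools are established. Randomization under partial identification is studied by Manski (2007) and Stoye (2007), and for subset selection by Mastin et al. (2015) and Goldberg et al. (2025). Matching a hardest pair of distributions with an estimator follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009). We use truncated weights (Ionides, 2008), and the relation between KL and logarithmic sample size appears in Chatterjee and Diaconis (2018). Proposition 2 uses the potential-function method of Burkholder (1984). Its extremal example adapts the near-extremizers of Hardy's inequality (Hardy, 1920).

## 2 Setting and Selection Objectives

**Prompts and scores.** A response consists of $T\ge2$ tokens $a_1,\dots,a_T$ from an arbitrary finite vocabulary. It determines a reward $R\in\{0,1\}$. The current policy $\pi$ and behavior policy $\beta$ have the same support at each history $h_t=a_{<t}$. For a unit direction $u$, define

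$$r_t=\frac{\pi(a_t\mid h_t)}{\beta(a_t\mid h_t)},\qquad z_t=u^\top\nabla\log\pi(a_t\mid h_t),\qquad Z=\sum_tz_t,\qquad s_\pi=\mathbb E_\pi[RZ].$$

We have $\mathbb E_\pi[z_t\mid h_t]=0$. Conversely, every array with this property is realized at $\theta=0$ by the policy $\pi_\theta(a_t\mid h_t)\propto\pi(a_t\mid h_t)e^{\theta z_t}$.

For $\zeta,\sigma>0$, let $\mathcal P$ be the class of prompts satisfying

$$D_{\rm KL}(\pi\|\beta)\le\zeta,\qquad \mathbb E_\pi Z^2=\sum_t\mathbb E_\pi z_t^2\le\sigma^2. \tag{1}$$

The divergence is between laws of whole responses. The Fisher-information bound fixes the score unit and gives $|s_\pi|=|\mathbb E_\pi[(R-\frac12)Z]|\le\sigma/2$. The subclass $\mathcal P_{\rm path}$ also requires $\sum_t\mathbb E_\pi[z_t^2\mid h_t]\le\sigma^2$ along every response. If $|z_t|\le G$, this holds with $\sigma=G\sqrt T$.

**Correction patterns.** A pattern $A$ assigns to each position $t$ a set $A_t\subseteq\{1,\dots,T\}$ containing $t$. Its score is

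$$s_A=\sum_t\mathbb E_\beta\Big[Rz_t\prod_{j\in A_t}r_j\Big].$$

The pattern is *full* if every $A_t$ contains all positions, and *partial* otherwise. The choices $\{t\}$, $\{1,\dots,t\}$ and $\{t,\dots,T\}$ give the token-level score $s_{00}$, prefix score $s_{10}$ and suffix score $s_{01}$.

**Observations.** For each prompt, $\mathcal I_A^{(N)}$ contains the exact KL and $N$ independent behavior responses, with their rewards and all $z_t$. Whenever $z_t\ne0$, it also contains $r_j$ for each $j\in A_t$. This includes everything observed in Anonymous (2026), so our lower bounds apply there too. Rules may randomize and may know $T$, $\zeta$ and $\sigma$.

**Selection regret.** A pool has $n$ prompts from $\mathcal P$, with true scores $s_1,\dots,s_n$. Fix $0<k<n$, and write $\operatorname{top}_k(s)$ for the mean of the $k$ largest entries of $s$. The minimax regret is

$$\mathcal R_N(A)=\inf_{\widehat S}\ \sup_{\text{pools}}\Big\{\operatorname{top}_k(s)-\frac1k\,\mathbb E\sum_{i\in\widehat S}s_i\Big\},$$

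where $\widehat S$ is a size-$k$ set chosen from $\mathcal I_A^{(N)}$. Put

$$L=\log\frac{en}{\min(k,n-k)},\qquad \phi(d)=\frac{1+d}2\log(1+d)+\frac{1-d}2\log(1-d).$$

For $\zeta<\log2$, let $\delta(\zeta)\in(0,1)$ solve $\phi(\delta)=\zeta$. Otherwise set $\delta(\zeta)=1$. The series $\phi(d)=\sum_{j\ge1}d^{2j}/(2j(2j-1))$ gives $d^2/2\le\phi(d)\le d^2$. Hence $\min(1,\sqrt\zeta)\le\delta(\zeta)\le\sqrt{2\zeta}$, and $\delta(\zeta)\sim\sqrt{2\zeta}$ as $\zeta\downarrow0$.

We write $\operatorname{kl}$ for Bernoulli KL. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 3 RESULTS

### 3.1 Minimax Risks of Partial Correction

**Theorem 1** (Exact risks after omitting a ratio). *Fix $T\ge2$, $0<k<n$, $\zeta,\sigma>0$ and a partial pattern $A$.*

*(a) There are pools $W_S$, one for each size-$k$ set $S$, such that $S$ is the unique top-$k$ set of $W_S$. For every $N\ge1$, the observation $\mathcal I_A^{(N)}$ has the same law in all of them. Over pools with a unique top-$k$ set $S^\star$,*

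$$\inf_{\widehat S}\sup_{\text{pools}}\Pr(\widehat S\ne S^\star)=1-\binom nk^{-1}.$$

*(b) For every $N\ge1$, $\mathcal R_N(A)\ge(1-k/n)\sigma\delta(\zeta)$. Moreover,*

$$\lim_{N\to\infty}\mathcal R_N(A)=\Big(1-\frac kn\Big)\sigma\,\delta(\zeta). \tag{2}$$

*(c) For every $N\ge1$,*

$$\mathcal R_N(A)\asymp\Big(1-\frac kn\Big)\sigma\min\Big\{1,\ \sqrt{\frac LN}+\sqrt\zeta\Big\}, \tag{3}$$

$$\mathcal R_N({\rm full})\asymp\Big(1-\frac kn\Big)\sigma\min\Big\{1,\ \sqrt{\frac LN}+\sqrt{\frac{\zeta}{\log(e+N\zeta/L)}}\Big\}. \tag{4}$$

*Rules using no importance ratios attain (2) and (3).*

Appendix A constructs the pools. Appendix B gives the rules and the finite-sample bounds.

**Omitting one ratio costs as much as omitting all.** The limit (2) depends on neither the pattern nor the response length. It covers prefix correction, suffix correction and every window scheme that misses a position. For $\zeta\ge\log2$, uniform sampling is exactly minimax at every $N$.

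**Full correction removes the regret floor slowly.** Rates (3) and (4) agree when $N\le L/\zeta$. For $\zeta\le1$ and larger $N$, full correction gains a factor of order $\sqrt{\log(e+N\zeta/L)}$.

The next result retains the remaining conclusions of the earlier theorem and adds a reward loss.

**Proposition 1** (Sign reversal and reward loss). *In the pools constructed for Theorem 1(a), all retained weights equal one, so their normalized effective sample size is one. GRPO group normalization (Shao et al., 2024), with any group size $K\ge2$, multiplies all scores by one positive constant. The pools can be chosen to have either of the following properties.*

*(a) The scores $s_A$ are positive, distinct and independent of $S$, while $s_\pi<0$ for every prompt outside $S$.*

*(b) The prompts share a parameter with a validation prompt whose gradient points along $u$. In $W_S$, constant-step gradient ascent on the selected prompts' mean expected reward drives validation reward to $1$ if $S$ is selected. It drives validation reward to $0$ for every other size-$k$ set.*

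Thus, at every positive KL radius, each rule has a pool on which its expected limiting validation reward is at most $1/\binom nk$. The true top-$k$ set reaches reward $1$ on that pool.

### 3.2 Bias of Partially Corrected Scores

Theorem 1 allows arbitrary processing of the cache. We next consider ranking directly by the population scores $s_{00}$, $s_{10}$ and $s_{01}$. Write $B_c(\mathcal Q)=\sup_{\mathcal Q}|s_c-s_\pi|$ for the worst bias on a class $\mathcal Q$.

**Theorem 2** (Prefix–suffix separation).

*(a) For every $T$, $B_{10}(\mathcal P)\le\sigma\sqrt{2\zeta}$. The constant is sharp:*

$$\lim_{\zeta\downarrow0}\ \sup_T\frac{B_{10}(\mathcal P)}{\sigma\sqrt{2\zeta}}=1.$$

*(b) For $c\in\{01,00\}$, $B_c(\mathcal P)=\infty$. On the smaller class,*

$$\frac\sigma2\max\big\{\delta(\zeta),(1-e^{-\zeta})\sqrt T\big\}\le B_c(\mathcal P_{\rm path})\le\sigma\Big(C_c+\frac{\zeta\sqrt T}2\Big),$$

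*where $C_{01}=\sqrt{\zeta/2}$ and $C_{00}=3\sqrt{\zeta/2}+2\zeta$. For $\zeta\le1$, both biases therefore have order $\sigma(\sqrt\zeta+\zeta\sqrt T)$.*

*(c) Top-$k$ selection by $s_{10}$ has regret at most $2\sigma\sqrt{2\zeta}\min(k,n-k)/k$. If $(1-e^{-\zeta})\sqrt T>1$, selection by $s_{01}$ or $s_{00}$ has supremum regret $\sigma\min(k,n-k)/k$ over pools from $\mathcal P_{\rm path}$. No rule can have larger regret.*

**Small KL protects the prefix score at every length.** For $\zeta\le1$, prefix ranking is within a constant factor of (2). Suffix and token-level ranking can fail maximally once $T$ reaches order $\zeta^{-2}$. The score margins in those examples approach $\sigma$, however small $\zeta$ is.

Part (a) follows from an inequality between the two policies' success forecasts,

$$p_t=\mathbb E_\pi[R\mid a_{\le t}],\qquad q_t=\mathbb E_\beta[R\mid a_{\le t}].$$

**Proposition 2** (Sequential Pinsker inequality). *For every prompt and response length,*

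$$2(p_0-q_0)^2+\sum_{t=1}^T\mathbb E_\pi\operatorname{Var}_\pi(p_t-q_t\mid h_t)\le2D_{\rm KL}(\pi\|\beta). \tag{5}$$

*The constant on the right cannot be reduced uniformly in $T$, even if the first term is dropped.*

Appendix C proves both statements.

## 4 Discussion and Limitations

An identification failure need not imply a large score loss. After any ratio is omitted, worst-case identification is no better than guessing, while the optimal limiting regret is only of order $\sqrt\zeta$. Whether direct ranking achieves this order depends on which ratios it keeps.

**Limitations.** All bounds are worst-case statements under $D_{\rm KL}(\pi\|\beta)$. Like the earlier construction, our indistinguishable pools have a nonzero $z_t$ at only one position. If every $z_t$ is nonzero, the observation reveals every ratio and that obstruction disappears. The upper bounds of Theorem 2 still apply. The constants in (3) and (4) are not optimized, and the prefix constant is proved sharp on $\mathcal P$ only. Theorem 2 concerns unclipped scores without length normalization. Proposition 1(b) is a constructed example with a fixed training subset, and we report no model experiments.

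## 5 Conclusion

Partial importance correction has minimax identification error $1-1/\binom nk$ and limiting minimax regret $(1-k/n)\sigma\delta(\zeta)$. Full correction is consistent, at a logarithmic worst-case rate. Among the three standard partial scores, only prefix correction has bias bounded independently of response length.

## A Indistinguishable Pools

In every construction, unspecified tokens are deterministic and unspecified $z_t$ are zero.

**Parity construction.** Choose $t$ and $j\notin A_t$. Let $a_t,a_j\in\{-1,1\}$ be independent under both policies, with $a_t$ uniform. The mean of $a_j$ is $m$ under $\pi$ and $\nu$ under $\beta$, where $|m|,|\nu|<1$. Set $R=(1+a_ta_j)/2$ and $z_t=\sigma a_t$. All observed ratios equal one, and

$$s_\pi=\frac{\sigma m}2,\qquad s_A=\frac{\sigma\nu}2,\qquad D_{\rm KL}=\phi(m)-m\operatorname{artanh}\nu-\tfrac12\log(1-\nu^2). \tag{6}$$

For prompt $i$, choose $m_i^-<0<m_i^+$ and define $\nu_i$ by

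$$\operatorname{artanh}\nu_i=\frac{\phi(m_i^+)-\phi(m_i^-)}{m_i^+-m_i^-}. \tag{7}$$

By (6), the choices $m=m_i^+$ and $m=m_i^-$ give the same KL. It is below $\zeta$ when both numbers are small enough. In $W_S$, use $m_i^+$ for $i\in S$ and $m_i^-$ otherwise. The unique top-$k$ set is $S$, and the observation law does not depend on $S$.

**Proof of Theorem 1(a) and the lower bound in (b).** Draw $S$ uniformly. Any rule's output is independent of $S$, so it is correct with probability $1/\binom nk$. Uniform guessing achieves that probability on every pool with a unique top-$k$ set.

For regret, take $m_i^\pm=\pm d$ with $0<d<\delta(\zeta)$. Then $\nu_i=0$ and the KL is $\phi(d)\le\zeta$. Independence gives $\mathbb E|\widehat S\cap S|=k^2/n$. The average regret is therefore $\sigma d(1-k/n)$. Let $d\uparrow\delta(\zeta)$. □

**Proof of Proposition 1.** The normalization argument is that of Lemma 1 in Anonymous (2026). Under either policy, $\Pr(R=1)=1/2$ and $\mathbb EZ=0$. Hence $\mathbb E[Z\mid R]=2(2R-1)\mathbb E[RZ]$. The standardized advantage $\widehat A_l$ of response $l$, taken as zero in homogeneous groups, satisfies $(2R_l-1)\widehat A_l=|\widehat A_l|$. Conditioning on all rewards gives

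$$\mathbb E\Big[\frac1K\sum_l\widehat A_lZ_l\Big]=2\,\mathbb E|\widehat A_1|\ \mathbb E[RZ].$$

The factor is positive for $K\ge2$ and common to all prompts and both policies.

For (a), take $m_i^+=\epsilon$ and $m_i^-=-\epsilon/(i+1)$ with $\epsilon>0$ small. Since $\phi$ is even and strictly convex, the slopes (7) are positive and distinct. Now apply (6).

For (b), take $m_i^+=\epsilon/k$ and $m_i^-=-\epsilon$. Let a shared parameter act only through $\pi_\theta(a_t)\propto e^{\theta\sigma a_t}$. Give the validation prompt reward $(1+a_t)/2$. The expected rewards are

$$J_i(\theta)=\frac{1+m_i\tanh(\sigma\theta)}2,\qquad J_{\rm val}(\theta)=\frac{1+\tanh(\sigma\theta)}2.$$

The sum of the $m_i$ is positive on $S$ and negative on every other size-$k$ set. Gradient ascent from $\theta=0$ moves monotonically in the direction of that sign. The gradient is continuous and never zero, so the iterates have no finite limit. They tend to $+\infty$ for $S$ and to $-\infty$ otherwise. □

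## B Minimax Selection Rules

We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{8}$$

**Reductions.** By scaling, take $\sigma=1$. Negating all $z_t$ and complementing the selected set shows that $k\mathcal R_N$ is unchanged when $k$ is replaced by $n-k$. The same is then true of $\mathcal R_N/(1-k/n)$. We may therefore assume $k\le n/2$. Since scores lie in $[-\frac12,\frac12]$, uniform sampling has regret at most $1-k/n$.

### B.1 From Score Estimates to Subsets

**Lemma 1** (Randomized rounding). *Given $b>0$ and a vector $\widehat s$, one can draw a size-$k$ set with the following property. Whenever $|\widehat s_i-s_i|\le b+\varepsilon_i$ with $\varepsilon_i\ge0$ for all $i$, its regret is at most $2b(1-k/n)+2\operatorname{top}_k(\varepsilon)$.*

*Proof.* Let $y$ be the Euclidean projection of $\widehat s/(2b)$ onto $\{y\in[0,1]^n:\sum_iy_i=k\}$. The vertices of this polytope are indicators of size-$k$ sets, so we can draw a set with inclusion probabilities $y$.

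Let $v$ indicate a true top-$k$ set. Projection gives $\langle v-y,\widehat s-2by\rangle\le0$. Also, $\|v-y\|_1=2(k-\langle v,y\rangle)$. Therefore

$$\begin{aligned}\langle v-y,s\rangle&\le2b\langle v-y,y\rangle+b\|v-y\|_1+\langle v+y,\varepsilon\rangle\\&\le2b(k-\|y\|_2^2)+2k\operatorname{top}_k(\varepsilon).\end{aligned}$$

Use $\|y\|_2^2\ge k^2/n$ and divide by $k$. □

**Lemma 2** (Largest deviations). *For each $i\le n$, let $\Delta_i$ be the absolute value of an average of $N$ i.i.d. centered variables. Suppose these variables have variance at most $v$ and absolute value at most $1/\lambda$. Then $\mathbb E\operatorname{top}_k(\Delta)\le L/(\lambda N)+\lambda v$.*

*Proof.* The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\lambda N\Delta_i}\le2e^{N\lambda^2v}$. By Jensen's inequality,

$$e^{\lambda N\mathbb E\operatorname{top}_k(\Delta)}\le\frac1k\sum_i\mathbb Ee^{\lambda N\Delta_i}\le\frac{2n}ke^{N\lambda^2v}.$$

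Take logarithms and use $\log(2n/k)\le L$. □

### B.2 A Rule Without Importance Ratios

**The estimator.** Choose $d\in(0,1)$ with $\phi(d)\ge\zeta$, and put $\kappa=\operatorname{artanh}d$. Then $\phi(d)=\kappa d-\log\cosh\kappa$. The variable $X=(2R-1)Z$ satisfies $\mathbb E_\pi X=2s_\pi$ and $\mathbb E_\pi X^2\le1$. Define

$$f_\pm(x)=e^{\pm\kappa x-\kappa dx^2/2},\qquad M_\pm=\mathbb E_\beta f_\pm(X),\qquad M_0=e^{-\kappa-\kappa d/2-\phi(d)}.$$

Let $\overline M_\pm$ be the cache averages of $f_\pm(X)$. We estimate the score by

$$\widehat s=\frac1{4\kappa}\log\frac{\max(\overline M_+,M_0)}{\max(\overline M_-,M_0)}.$$

**Population error.** Inequality (8) gives

$$\log M_\pm\ge\pm2\kappa s_\pi-\kappa d/2-\phi(d). \tag{9}$$

In particular, $M_\pm\ge M_0$.

The even function $\log\cosh(\kappa x)-\kappa dx^2/2$ has derivative $\kappa(\tanh(\kappa x)-x\tanh\kappa)$. Since $\tanh$ is concave on $[0,\infty)$, the maximum is at $x=\pm1$. Thus

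$$\tfrac12\log(M_+M_-)\le\log\frac{M_++M_-}2\le\log\cosh\kappa-\frac{\kappa d}2=\frac{\kappa d}2-\phi(d). \tag{10}$$

Subtracting (10) from (9), for both signs, gives

$$\Big|\frac1{4\kappa}\log\frac{M_+}{M_-}-s_\pi\Big|\le\frac d2.$$

The logarithm is $1/M_0$-Lipschitz on $[M_0,\infty)$. Hence $|\widehat s-s_\pi|\le d/2+\varepsilon$, where

$$\varepsilon=\frac{|\overline M_+-M_+|+|\overline M_--M_-|}{4\kappa M_0}.$$

Lemma 1 with $b=d/2$ gives a rule with regret at most

$$d(1-k/n)+2\,\mathbb E\operatorname{top}_k(\varepsilon). \tag{11}$$

**Proof of the limit (2).** If $\zeta\ge\log2$, use uniform sampling. Otherwise take $d=\delta(\zeta)$. Since $0<f_\pm\le e^{\kappa/(2d)}$, we have $\mathbb E\varepsilon_i=O(N^{-1/2})$ uniformly over $\mathcal P$. Thus (11) converges to the lower bound of Appendix A. □

**Upper bound in (3).** Take $d=\max\{\delta(\zeta),\sqrt{L/N}\}$. If $d>1/2$, uniform sampling suffices. Otherwise $d\le\kappa\le1.1d$ and $M_0\ge1/e$.

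With $y=1\mp dx$, we have $f_\pm(x)=\exp(\kappa(1-y^2)/(2d))$. It follows that

$$0<f_\pm\le e^{0.55}<2,\qquad |f_\pm'|\le1.1d\,e^{0.55}|y|e^{-y^2/2}\le2d.$$

Since $f_\pm(0)=1$, this gives $(f_\pm(X)-1)^2\le\min(1,4d^2X^2)$.

Response probabilities satisfy $\beta\le2\pi+2(\sqrt\pi-\sqrt\beta)^2$. The standard Hellinger bound gives $\sum(\sqrt\pi-\sqrt\beta)^2\le D_{\rm KL}(\pi\|\beta)\le d^2$. Consequently,

$$\operatorname{Var}_\beta f_\pm(X)\le\mathbb E_\beta(f_\pm(X)-1)^2\le8d^2+2d^2=10d^2.$$

Apply Lemma 2 with $\lambda=\sqrt{L/N}/(2d)\le1/2$. For each sign, the expected top-$k$ deviation is at most $7d\sqrt{L/N}$. Hence $\mathbb E\operatorname{top}_k(\varepsilon)\le10\sqrt{L/N}$, and (11) is at most $d+20\sqrt{L/N}$. □

### B.3 Full Correction

**Upper bound in (4).** Put $\xi=N\zeta/L$, $M=e\sqrt{e+\xi}$ and $w=\prod_tr_t$. The variable $Y=RZw\mathbf 1\{w\le M\}$ is observable under full correction, and $\mathbb E_\beta Y^2\le M$.

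Common support gives $D_{\rm KL}(\pi\|\beta)=\mathbb E_\pi[\log w-1+1/w]$. The integrand is nonnegative and exceeds $\log M-1$ when $w>M$. Cauchy–Schwarz therefore gives

$$|\mathbb E_\beta Y-s_\pi|\le\sqrt{\pi(w>M)}\le\sqrt{\frac{2\zeta}{\log(e+\xi)}}.$$

Clip $Y$ to $[-H,H]$, where $H=\sqrt{MN/L}$. This changes its mean by at most $M/H$. Let $\widehat s$ be the cache average of the clipped variable. Lemma 2 with $\lambda=1/(2H)$ yields

$$\mathbb E\operatorname{top}_k(|\widehat s-s|)\le\sqrt{\frac{2\zeta}{\log(e+\xi)}}+\frac72\sqrt{\frac{ML}N}.$$

Top-$k$ selection by $\widehat s$ has regret at most twice this quantity. Finally, $\log(e+\xi)\le\sqrt{e+\xi}$ implies $\sqrt{e+\xi}\le e+\xi/\log(e+\xi)$. Hence

$$\frac{ML}N\le\frac{e^2L}N+\frac{e\zeta}{\log(e+\xi)}.$$

Using uniform sampling when its bound is smaller completes the upper bound. □

**Lower bounds in (3) and (4).** We reveal all ratios, so this Fano-type argument applies to every pattern. Let

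$$\rho=k/n,\qquad\lambda=\log(1/\rho)\ge L/3,\qquad b=\min\Big\{\frac12,\frac\lambda{6N}\Big\},$$

$$\eta=\max\Big\{b,\ \min\Big\{\frac12,\frac\zeta{\log(e+\zeta/b)}\Big\}\Big\}.$$

Then $\operatorname{kl}(\eta\|b)\le\zeta$. This is immediate if $\eta=b$. Otherwise $\operatorname{kl}(\eta\|b)\le\eta\log(\eta/b)\le\eta\log(e+\zeta/b)\le\zeta$.

Let $a_1\in\{-1,0,1\}$ be nonzero with probability $\eta$ under $\pi$ and $b$ under $\beta$. Given $a_1\ne0$, both policies choose $+1$ on prompts in $S$ and a uniform sign on the others. Let $a_2$ be an independent uniform sign, and set

$$R=\mathbf 1\{a_1a_2=1\},\qquad z_2=|a_1|a_2/\sqrt\eta.$$

These prompts satisfy (1). Their scores are $\sqrt\eta/2$ on $S$ and zero elsewhere. Their KL values agree, and their ratios are the same function of the tokens.

Let $P_S$ be the observation law, and let $Q$ be the law when every prompt is of the second kind. Then $D_{\rm KL}(P_S\|Q)=kNb\log2\le k\lambda/6$.

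Draw $S$ uniformly. If the observations come from $Q$, then $S$ is independent of $\widehat S$. For each fixed set $J$, $\Pr(J\subseteq S)\le\rho^{|J|}$. Expanding $\prod_{i\in\widehat S}(1+(e^\lambda-1)\mathbf 1\{i\in S\})$ gives

$$\mathbb E_Qe^{\lambda|\widehat S\cap S|}\le(2-\rho)^k\le e^{2k\lambda/3}.$$

The last step holds because $\rho+\rho^{-2/3}$ decreases on $(0,\frac12]$ and exceeds $2$ at $\frac12$.

Applying (8) to the joint law of $S$, the observations and the rule's randomness gives $\mathbb E|\widehat S\cap S|\le5k/6$. The average regret is thus at least $\sqrt\eta/12$.

If $b=1/2$, this is a positive constant. Otherwise $b\ge L/(18N)$ and $\log(e+\zeta/b)\le4\log(e+\xi)$. In both cases we obtain the lower bound in (4). Combining it with Theorem 1(b) proves the lower bound in (3). □

## C Bias Bounds and Extremal Policies

### C.1 The Sequential Pinsker Inequality

Define the potential

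$$U(p,q)=(p-q)^2+2\operatorname{kl}\Big(\frac{p+q}2\,\Big\|\,q\Big).$$

It vanishes when $p=q$. Pinsker's inequality gives $U(p,q)\ge2(p-q)^2$.

**Lemma 3** (One token). *Let $\pi,\beta$ be positive distributions on a finite set. Let $p',q'$ be $[0,1]$-valued functions with $p'=q'$ wherever $q'\in\{0,1\}$. Put $p=\mathbb E_\pi p'$ and $q=\mathbb E_\beta q'$. Then*

$$U(p,q)+\operatorname{Var}_\pi(p'-q')\le\mathbb E_\pi U(p',q')+2D_{\rm KL}(\pi\|\beta).$$

*Proof.* Write $D=p-q$, $x=q'-q$, $m=(p+q)/2$ and $m'=(p'+q')/2$. Since $\mathbb E_\pi(p'-q')=D-\mathbb E_\pi x$, the claim is

$$\Gamma:=\frac{D^2-(D-\mathbb E_\pi x)^2}2+\operatorname{kl}(m\|q)-\mathbb E_\pi\operatorname{kl}(m'\|q')\le D_{\rm KL}(\pi\|\beta).$$

This is immediate if $D=0$. Replacing $(p',q')$ by $(1-p',1-q')$ if necessary, assume $D>0$. The boundary condition excludes $q=0$, so $0<q<m<1$. Define

$$\lambda=\log\frac{m(1-q)}{q(1-m)},\qquad\ell=e^\lambda-1,\qquad\gamma=\frac\ell{1+\ell q},\qquad\omega=\frac\lambda2-D.$$

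We first show that $0\le\omega\le\gamma$. The lower bound follows from

$$\lambda=\int_q^m\frac{dy}{y(1-y)}\ge4(m-q)=2D.$$

For the upper bound, $p\le1$ gives $1+\ell q=(1-q)/(1-m)\le2$. Hence $\gamma\ge\ell/2\ge\lambda/2\ge\omega$.

By direct calculation and by (8), respectively,

$$\operatorname{kl}(m\|q)=\lambda m-\log(1+\ell q),\qquad\operatorname{kl}(m'\|q')\ge\lambda m'-\log(1+\ell q').$$

Also, $\mathbb E_\pi m'=m+\mathbb E_\pi x/2$, and the first term of $\Gamma$ is at most $D\,\mathbb E_\pi x$. Since $(1+\ell q')/(1+\ell q)=1+\gamma x$, we obtain

$$\Gamma\le\mathbb E_\pi[\log(1+\gamma x)-\omega x].$$

Both $1+\omega x$ and $1+(\gamma-\omega)x$ are positive, being convex combinations of $1$ and $1+\gamma x$. Their product is $1+\gamma x+\omega(\gamma-\omega)x^2\ge1+\gamma x$. Together with $\log(1+\omega x)\le\omega x$, this gives

$$\Gamma\le\mathbb E_\pi\log\big(1+(\gamma-\omega)x\big)\le D_{\rm KL}(\pi\|\beta).$$

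The last inequality is (8), using $\mathbb E_\beta x=0$. □

**Proof of (5).** Apply Lemma 3 at each history, with $(p',q')=(p_t,q_t)$. Common support supplies the boundary condition. Take expectations under $\pi$ and sum over $t$. The potentials telescope, with $U(p_T,q_T)=0$, and the token divergences sum to the response KL by the chain rule. Finally use $U(p_0,q_0)\ge2(p_0-q_0)^2$. □

**Geometric stopping construction (sharpness).** Fix $\alpha\in(0,1)$. Until stopping, both policies emit $0$ with probability $\alpha^2$. Otherwise they emit a sign and stop. Stopping is forced at time $T$, and the reward is one exactly when the sign is positive.

Under $\beta$, the sign is uniform. Under $\pi$, its mean is $\epsilon\alpha^{-t}$ when stopping occurs at $t<T$, and zero at $T$. For fixed $\alpha$ and $T$, as $\epsilon\downarrow0$,

$$D_{\rm KL}=\sum_{t<T}\alpha^{2t-2}(1-\alpha^2)\phi(\epsilon\alpha^{-t})\sim\frac{\epsilon^2(1-\alpha^2)(T-1)}{2\alpha^2}.$$

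After stopping, $p_t-q_t=0$. If the response continues past $t<T$, this difference equals

$$\Delta_t=\frac12\sum_{j=t+1}^{T-1}(1-\alpha^2)\alpha^{2(j-t-1)}\epsilon\alpha^{-j}=\frac\epsilon2(1+\alpha)\alpha^{-t-1}(1-\alpha^{T-1-t}).$$

The variance sum in (5) is $V=\sum_{t<T}\alpha^{2t}(1-\alpha^2)\Delta_t^2$. Therefore

$$\lim_{\epsilon\downarrow0}\frac V{D_{\rm KL}}=\frac{(1+\alpha)^2}2\cdot\frac1{T-1}\sum_{j=0}^{T-2}(1-\alpha^j)^2. \tag{12}$$

Letting $T\to\infty$ and then $\alpha\uparrow1$ gives $2$. This completes Proposition 2. □

### C.2 Proof of Theorem 2

Set

$$F_p=\sum_t\mathbb E_\pi[z_tp_t\mid h_t],\qquad F_q=\sum_t\mathbb E_\pi[z_tq_t\mid h_t].$$

Suffix correction replaces $q_t$ by $p_t$. Prefix correction replaces the behavior law of $h_t$ by its current-policy law. Thus

$$s_\pi=\mathbb E_\pi F_p,\qquad s_{10}=\mathbb E_\pi F_q,\qquad s_{01}=\mathbb E_\beta F_p,\qquad s_{00}=\mathbb E_\beta F_q. \tag{13}$$

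**Prefix correction.** Let $D_t=p_t-q_t$, and let $V$ be the variance sum in (5). Conditional centering and Cauchy–Schwarz give

$$|s_\pi-s_{10}|=\Big|\sum_t\mathbb E_\pi\big[z_t(D_t-\mathbb E_\pi[D_t\mid h_t])\big]\Big|\le\sigma\sqrt V\le\sigma\sqrt{2\zeta}.$$

When $V>0$, the first inequality is an equality for $z_t=\sigma(D_t-\mathbb E_\pi[D_t\mid h_t])/\sqrt V$. This choice satisfies the Fisher bound in (1). For fixed $\alpha$ and $T$, the stopping construction attains every sufficiently small KL value, by continuity in $\epsilon$. Equation (12) then proves sharpness in part (a).

**Upper bounds without prefix correction.** Suppose $|F|\le M$ and $0<\lambda<1/M$. Inequality (8) gives $\mathbb E_\pi\log(1-\lambda F)\le\zeta-\lambda\mathbb E_\beta F$. For $|y|<1$, we have $-\log(1-y)\le y+y^2/(2(1-|y|))$. Hence

$$\mathbb E_\beta F-\mathbb E_\pi F\le\frac\zeta\lambda+\frac{\lambda\,\mathbb E_\pi F^2}{2(1-\lambda M)}.$$

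Write $1/\lambda=M+v$, optimize over $v>0$, and repeat with $-F$. This yields the Bernstein-type bound

$$|\mathbb E_\beta F-\mathbb E_\pi F|\le\sqrt{2\zeta\,\mathbb E_\pi F^2}+\zeta M. \tag{14}$$

On $\mathcal P_{\rm path}$, Cauchy–Schwarz gives $F_p^2\le\sigma^2\sum_t\operatorname{Var}_\pi(p_t\mid h_t)$, and likewise for $q$. Both $|F_p|$ and $|F_q|$ are thus at most $\sigma\sqrt T/2$.

Since $p_t$ is a $\pi$-martingale, $\sum_t\mathbb E_\pi\operatorname{Var}_\pi(p_t\mid h_t)=\operatorname{Var}_\pi R\le1/4$. Minkowski's inequality and (5), applied to $q_t=p_t-D_t$, then give

$$\mathbb E_\pi F_p^2\le\frac{\sigma^2}4,\qquad\mathbb E_\pi F_q^2\le\sigma^2\Big(\frac12+\sqrt{2\zeta}\Big)^2.$$

Applying (14) to $F_p$ proves the suffix bound. Applying it to $F_q$ gives

$$|s_{00}-s_{10}|\le\sigma\big(\sqrt{\zeta/2}+2\zeta+\zeta\sqrt T/2\big).$$

Adding part (a) proves the token-level bound.

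**Unbounded bias on $\mathcal P$.** Fix $0<b<1-e^{-\zeta}$. Let the first token enter a side branch with probability $\eta$ under $\pi$ and $b$ under $\beta$. As $\eta\downarrow0$,

$$\operatorname{kl}(\eta\|b)\to-\log(1-b)<\zeta.$$

Let $a_2$ be a uniform sign and $R=(1+a_2)/2$. Set $z_2=\sigma a_2/\sqrt\eta$ on the side branch and zero elsewhere. Then (1) holds for small $\eta$, while $s_{01}=s_{00}=b\sigma/(2\sqrt\eta)\to\infty$.

**Lower bounds on $\mathcal P_{\rm path}$.** The parity construction with $\nu=0$ and $m\uparrow\delta(\zeta)$ gives the bound $\sigma\delta(\zeta)/2$.

For the length-dependent term, keep the preceding first token. On the main branch, let $a_2$ be a uniform sign, with $R=(1+a_2)/2$ and $z_2=\sigma a_2$.

On the side branch, each position $t\ge2$ either emits $0$ and continues, or emits a uniform sign and stops. The continuation probability is $\eta$ under $\pi$ and $1-\eta$ under $\beta$. Stopping is forced at $T$, and the reward is one exactly when the sign is positive. Up to and including the stop, set $z_t=-\sigma a_t/\sqrt{T-1}$.

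The pathwise variance bound holds on both branches. The KL is at most $\operatorname{kl}(\eta\|b)+\eta T\log(1/\eta)$, which is below $\zeta$ for small $\eta$.

By symmetry, $p_t=q_t$ throughout, so $F_p=F_q$. This function equals $\sigma/2$ on the main branch. Each active side-branch position contributes a quantity tending to $-\sigma/(2\sqrt{T-1})$. Given the side branch, all $T-1$ positions are active with $\beta$-probability tending to one. By (13), as $\eta\downarrow0$,

$$s_\pi\to\frac\sigma2,\qquad s_{01}=s_{00}\to\frac\sigma2-\frac{\sigma b}2\big(1+\sqrt{T-1}\big). \tag{15}$$

Since $1+\sqrt{T-1}\ge\sqrt T$, letting $b\uparrow1-e^{-\zeta}$ completes part (b).

**Ranking regret.** Two size-$k$ sets differ by at most $\min(k,n-k)$ exchanges. Under prefix ranking, each exchange with the true top-$k$ set loses at most $2\sigma\sqrt{2\zeta}$. Under any rule, each loses at most $\sigma$.

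If $(1-e^{-\zeta})\sqrt T>1$, choose $b$ above with $b\sqrt T>1$. For small $\eta$, the partial scores in (15) are negative while the true score is close to $\sigma/2$. Form a pool from $k$ copies of this prompt and $n-k$ copies with every $z_t$ negated. Ranking by $s_{01}$ or $s_{00}$ selects $\min(k,n-k)$ negated copies. Its regret tends to $\sigma\min(k,n-k)/k$, which proves part (c). □
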